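# Additive Subspace Clustering in the Optimal Ambient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering of $n$ points in $\mathbb R^p$ that lie near a union of subspaces once each has been passed through its own unknown, possibly non-monotone, entrywise transformation. Each transformation is approximated by $q$ basis functions. For this problem Yuan & Li proved a subspace detection property under an incoherence condition, when $p$ is at least of order $n^2$ and at least $q$ times the largest cluster size. We show that, for a stable configuration with independent coordinates, all clusters can be recovered exactly once $p$ is of order $\log n+\sqrt{q\log n}+q/n$. No incoherence is needed and the subspaces may intersect. A matching lower bound shows that this order is optimal. In particular, exact clustering is possible with $p\ll q$, when the transformations themselves cannot be estimated.

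## 1 Introduction

Subspace clustering asks for a partition of unlabeled points into groups, each close to a low-dimensional linear subspace. It is a standard tool in motion segmentation and face clustering [5]. Most of its theory assumes that the points are observed up to additive noise. We consider data in which every point has also suffered a nonlinear distortion of its own, and we determine how many coordinates are needed to cluster them.

### 1.1 Problem Setup and Motivation

In the model of Yuan & Li [23], the observations $\boldsymbol y_1,\dots,\boldsymbol y_n\in\mathbb R^p$ satisfy
$$f_i(\boldsymbol y_i)=\boldsymbol x_i+\boldsymbol e_i. \tag{1}$$
Here $\boldsymbol x_i$ belongs to one of $K$ subspaces $S_k$ and $\boldsymbol e_i$ is noise. The unknown function $f_i$ acts entrywise and is expanded in $q$ known basis functions. Their method, Sparse Additive Subspace Clustering (SASC), solves $nq$ grouped Lasso problems.

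Their main result [23, Theorem 2] gives the *additive subspace detection property*: every point is linked to some other point, and only to points of its own cluster. It has three limitations.

- The property allows a cluster to split into several components.
- The basis expansions of different clusters must be incoherent.
- With the other parameters fixed, failure probability $\eta$ requires $p\gtrsim n^2/\eta$. The Gram matrices in the hypothesis are invertible only if $p\ge q\max_k n_k$, where $n_k$ is the size of cluster $k$.

### 1.2 Our Contribution

We introduce Pooled Additive Subspace Clustering (PASC) and prove that it returns the true partition when
$$p\ \gtrsim\ \log n+\sqrt{q\log n}+q/n. \tag{2}$$
Incoherence is replaced by a stable form of identifiability of the clean points. The constant in (2) is polynomial in the inverse stability margin and in a leverage parameter, which is of order $K\max_k\dim S_k$ for balanced, well-spread clusters. We also prove that every estimator fails below a constant multiple of (2), already for two orthogonal latent lines and the Fourier basis.

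For fixed $q$, the required dimension thus falls from $n^2$ to $\log n$. For $q=n$, it falls from $n^2$ to $\sqrt{n\log n}$.

These guarantees concern a new estimator, and our assumptions are not implied by those of [23]. We need independent coordinates, many points per subspace, and a smoothing condition on the noise. PASC runs in polynomial time when the geometric parameters are fixed, but its constants are too large for practical use.

### 1.3 Notation and Outline

**Notation.** We write $[n]=\{1,\dots,n\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The standard normal distribution function is $\Phi$. We often use the following consequence of Cauchy–Schwarz, for a random vector $W$ and a random scalar $u$:
$$\mathbb E WW^\top\preceq I\quad\Longrightarrow\quad\|\mathbb E[uW]\|\le\|u\|_2. \tag{3}$$

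**Outline.** Related results are discussed in §2. The model, the algorithm and the theorems appear in §3, and §4 concludes. The appendices contain the proofs.

## 2 Prior Work

For undistorted data, sparse subspace clustering [5] was analyzed under noise in [18,22]. Guarantees for the final partition were obtained by thresholding [8] and by merging components [21]. With independent coordinates, the problem is also one of clustering variables in a factor model [2,20].

Monotone distortions of Gaussian data can be removed by rank statistics [11]. Lyu & Fu [13] prove identifiability and finite-sample bounds for a single subspace under smooth invertible distortions, without noise. Neither approach covers general $f_i$ in (1).

The closest rates come from variable selection in sparse additive regression [16]. In our notation, Wahl [19] obtains the terms $\sqrt{q\log n}+\log n$. There the response is observed without distortion, and the proof uses a restricted isometry event that forces $p\gtrsim q$. The same two terms govern identity testing on $q$ symbols at failure probability $1/n$ [3]. We know of no earlier guarantee for (1) with $p\ll q$, and of no earlier lower bound in terms of $q$.

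Our proofs borrow several ideas. The first step of PASC uses the cut decomposition and enumeration scheme of Frieze & Kannan [6], with the algorithm of Alon & Naor [1]. Guédon & Vershynin [7] showed how the cut norm handles very sparse signals. The second step uses slice means as in sliced inverse regression [10], and compares norms of projections as in [19]. Our lower bound rests on collisions, as in uniformity testing [15].

## 3 Pooled Additive Subspace Clustering (PASC)

### 3.1 Stochastic Additive Model

Let $\mathcal L_1,\dots,\mathcal L_K\subset\mathbb R^D$ be subspaces of dimensions $d_k\le d$. Point $i$ has a label $z(i)$ and a unit vector $a_i\in\mathcal L_{z(i)}$. Let $\xi\in\mathbb R^D$ be random with $\mathbb E\xi\xi^\top=I$, and put $X_i=\langle a_i,\xi\rangle$.

Given $\xi$, the variables $Y_1,\dots,Y_n$ are independent, the law of $Y_i$ depends only on $i$ and $X_i$, and $\mathbb E[f_i(Y_i)\mid\xi]=X_i$. The $p$ rows of $[\boldsymbol y_1,\dots,\boldsymbol y_n]$ are independent copies of $(Y_1,\dots,Y_n)$. If the rows of $\Xi$ are the corresponding copies of $\xi$, then (1) holds with $\boldsymbol x_i=\Xi a_i$ and $S_k=\Xi\mathcal L_k$.

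Let $F_i$ be the distribution function of $X_i$ and put $U_i=F_i(X_i)$. Let $\psi_i\in\mathbb R^q$ be the vector of basis functions evaluated at $Y_i$, and set $g_i(u)=\mathbb E[\psi_i\mid U_i=u]$. Fix $\kappa\ge2$. We assume the following for all $i$.

- **(A1) Density.** $X_i$ has a density bounded by $\kappa$.
- **(A2) Basis.** $\mathbb E\psi_i\psi_i^\top\preceq I$, and $\|f_i(Y_i)-\langle\alpha_i,\psi_i\rangle\|_2\le\nu$ for some $\|\alpha_i\|\le\kappa$.
- **(A3) Smoothing.** $\int_0^1\|g_i\|^{2+1/\kappa}\le\kappa$, and $g_i$ is $\kappa\delta^{-\kappa}$-Lipschitz on $[\delta,1-\delta]$ for every $\delta\in(0,1/2)$.
- **(A4) Spread.** On every subspace spanned by at most $d+1$ of the $a_j$, the projection of $\xi$ has density at least $1/\kappa$ on some ball of radius $1/\kappa$.

Finally, let $A=\frac1n\sum_ja_ja_j^\top$, and let $\Lambda\ge1$ be an upper bound on the leverages $a_i^\top A^+a_i$. If each cluster has at least $cn/K$ points, with second moment matrix at least $c/d$ on $\mathcal L_k$, then $\Lambda=Kd/c^2$ is valid.

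*Remark 1.* Suppose the basis is orthonormal for Lebesgue measure, as in [23]. If $Y_i$ has density at most $B$ and $\int f_i^2\le B$, then (A2) holds after dividing the basis by $\sqrt B$. We then have $\|\alpha_i\|\le B$, and $\nu$ is the truncation error. The law of $Y_i$ need not be known.

*Remark 2.* Condition (A3) requires no regularity of $f_i$. Let $\xi$ be standard Gaussian, so that (A1) and (A4) hold. Let $Z_i=X_i+N(0,\sigma^2)$, and draw $Y_i$ from $Z_i$ by any Markov kernel with $f_i(Y_i)=Z_i$. Then $g_i(\Phi(x))=\mathbb E[\psi_i\ell_x(Z_i)]$, where $\ell_x$ is the density of $Z_i$ given $X_i=x$ relative to its marginal law.

Put $s=1/(1+\sigma^2)$ and let $h_r$ be the orthonormal Hermite polynomials. Mehler's formula gives
$$\|\ell_x\|_2^2=\sum_rs^rh_r(x)^2=\frac{e^{x^2/(2+\sigma^2)}}{\sqrt{1-s^2}},\qquad \|\partial_x\ell_x\|_2^2=\sum_rrs^rh_{r-1}(x)^2\le C_\sigma e^{x^2/2}.$$
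Moreover $e^{x^2/2}\le1/\delta$ when $\Phi(x)\in[\delta,1-\delta]$. By (3), condition (A3) holds with $\kappa$ depending only on $\sigma$, for every $f_i$ and every $q$.

### 3.2 Estimation and Clustering

PASC does not estimate $f_i$. It predicts the quantile $U_i$ from the other points, and uses $\boldsymbol y_i$ to choose among a short list of predictors.

Let $\phi=n^{-1/2}(\psi_1,\dots,\psi_n)\in\mathbb R^{nq}$, and let $\phi_{-i}$ be $\phi$ with block $i$ set to zero. A *candidate* for point $i$ is a variable
$$T=1+\#\{k\in[m-1]:\langle\beta,\phi_{-i}\rangle>t_k\}\in[m],$$
where $\beta$ comes from a finite list and the thresholds $t_k$ from a finite grid. Define
$$\mu_k(T)=m\,\mathbb E[\mathbf 1\{T=k\}\psi_i],\qquad \mathcal E(T)=\frac1m\sum_k\|\mu_k(T)\|^2.$$
We estimate $\mathbb P(T=k)$, $\|\mu_k\|$ and $\|\mu_k-\mu_l\|$ by $\hat p_k$, $\hat r_k$ and $\hat r_{kl}$. This takes far fewer rows than estimating the vectors $\mu_k$. A candidate is *admissible* if
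$$\begin{aligned}
|\hat p_k-1/m|&\le2\theta&&\text{for all }k,\\
|k-l|/m&\le\kappa^2\hat r_{kl}+1/m&&\text{for all }k,l,\\
\hat r_{kl}&\le\kappa\delta^{-\kappa}|k-l|/m+1/m&&\text{for }\delta m<k,l\le(1-\delta)m.
\end{aligned}\tag{4}$$
The grid and the parameters $m,\delta,\theta,\tau$ are fixed in the proofs.

**Algorithm 1 (PASC).**

*Input:* the data, the bases, $K$, $(d_k)$, $\kappa$, $\Lambda$, a margin $\Delta$ and a failure probability $\eta$. Split the rows into three equal parts.

1. From the first part, compute the list of vectors $\beta$ by Lemma 3.
2. From the second part, compute $\hat p_k$ by counting, and $\hat r_k,\hat r_{kl}$ by Lemma 2. For each $i$, take the admissible $T$ with the largest $\sum_k\hat r_k^2$ and set $\hat U_i=T/m$.
3. Pair the rows of the third part. For each pair, record the signs of the differences of the $\hat U_i$, counting ties as $+$. For $\mathcal I\subset[n]$, let $\hat\pi(\mathcal I)$ be the least empirical frequency of the $2^{|\mathcal I|}$ sign patterns. Call $\mathcal I$ *flat* if $\hat\pi(\mathcal I)\le2\tau$.
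4. Choose a maximal set of representatives containing no flat pair. Label it by $[K]$ so that any $d_k+1$ representatives with label $k$ form a flat set. Give every other point the label of a representative with which it forms a flat pair.

*Output:* the resulting partition.

### 3.3 Theoretical Analysis

The following condition takes the place of incoherence. It involves only the clean points.

**Definition 1 (Stability).** *The configuration is $\Delta$-stable, $0<\Delta<1$, if the following holds. Whenever a labeling $z':[n]\to[K]$ and subspaces $\mathcal L'_k$ of dimension at most $d_k$ satisfy $\operatorname{dist}(a_i,\mathcal L'_{z'(i)})\le\Delta$ for all $i$, the labelings $z'$ and $z$ induce the same partition.*

*Remark 3.* At $\Delta=0$ this is identifiability from clean data. By compactness, every identifiable configuration is stable for some $\Delta>0$.

Here is a criterion that is uniform in $n$ and allows intersections. Let all $d_k=d$, and let every $a_i$ be farther than $\Delta_0$ from the other subspaces. Suppose any $\lceil n_k/K\rceil$ points of cluster $k$ include $d$ with least singular value at least $\Delta_0$. Then $\Delta=\Delta_0^2/(2\sqrt d)$ works. Indeed, some group of $z'$ contains that many points of cluster $k$. Its subspace is within $\Delta_0/2$ of $\mathcal L_k$ in projection norm, so the group contains no point of another cluster. These $K$ groups are distinct, so they are the true clusters.

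**Upper Bounds.** For $\eta\in(0,1/2)$ define
$$p^*=\log\frac n\eta+\sqrt{q\log\frac n\eta}+\frac qn\log\frac2\eta.$$
Our first result recovers the quantiles of every clean point up to reversal. It uses no cluster structure.

**Theorem 1.** *Assume (A1)–(A3) and let $\epsilon\in(0,1)$. There is $C=(2\Lambda/\epsilon)^{c(\kappa)}$ such that, if $n\ge C$, $\nu\le1/C$ and $p\ge Cp^*$, then with probability at least $1-\eta$ Steps 1–2 give*
$$\min\{\mathbb E|\hat U_i-U_i|,\ \mathbb E|\hat U_i-(1-U_i)|\}\le\epsilon\qquad\text{for all }i.$$
*The expectations are over a fresh row. The running time is $e^C\operatorname{poly}(n,p,q,1/\eta)$.*

Appendix A contains the proof. Our main result follows from it.

**Theorem 2.** *Assume (A1)–(A4) and $\Delta$-stability. There is $C=(2\Lambda/\Delta)^{c(\kappa,d)}$ such that, if $n\ge C$, $\nu\le1/C$ and $p\ge Cp^*$, then PASC returns the true partition with probability at least $1-\eta$. The running time is $(2K)^{CK}\operatorname{poly}(n,p,q,1/\eta)$.*

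Appendix B contains the proof.

*Remark 4.* If no cluster is a singleton, linking the points within each output group gives the additive subspace detection property, with every cluster connected. The truncation error $\nu$ need not vanish as $n$ and $p$ grow.

**A Lower Bound.** Let $\mathcal M(\sigma,\nu)$ be the following class of instances of Remark 2. The $\mathcal L_k$ are the two axes of $\mathbb R^2$, and each holds at least $n/4$ points. Each $Y_i$ is uniform on $[0,1]$. The basis consists of the first $q$ trigonometric functions, and the truncation error is at most $\nu$.

**Theorem 3.** *For all $\sigma,\nu>0$ there are $c,n_0,q_0>0$ with the following property. If $n\ge n_0$, $q\ge q_0$ and*
$$p\le c\,(\log n+\sqrt{q\log n}+q/n),$$
*then every estimator misses the true partition with probability at least $0.9$ on some instance in $\mathcal M(\sigma,\nu)$.*

Appendix C contains the proof.

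*Remark 5.* The class satisfies our assumptions with $\Lambda=4$, $\Delta=1/2$ and $\kappa$ depending only on $\sigma$. For small fixed $\nu$ and fixed $\eta$, Theorems 2 and 3 therefore match up to a constant factor. In the hard instances, each $f_i$ consists of order $q$ independently chosen pieces, of which the data visit at most $p$. When $p\ll q$, almost all of every $f_i$ remains unknown even if the clusters are found exactly.

## 4 Conclusions

For stable configurations, exact clustering in the additive model is possible in dimension of order $\log n+\sqrt{q\log n}+q/n$, and in general no smaller order suffices. We have not determined the optimal dependence on $\Lambda$, $\Delta$, $d$ or the noise level. Finding a practical method with the same rate also remains open.

## A Proof of Theorem 1

We begin with four lemmas. The first two are auxiliary, and we claim no novelty for them. Lemma 1 follows the symmetrization method of Rudelson & Vershynin [17]. Lemma 2 combines inner products of independent sample means [4] with the blocking used in median-of-means estimation [12].

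For a kernel $H$ of independent variables $a,b$ and a function $|v|\le1$, put $H_v(a)=\mathbb E_b[H(a,b)v(b)]$ and
$$\|H\|_\square=\sup_v\mathbb E|H_v(a)|=\sup_{|u|,|v|\le1}\mathbb E[u(a)H(a,b)v(b)].$$
For an $N\times N$ matrix we use uniform measures, so $\|M\|_\square=N^{-2}\max_{u,v\in[-1,1]^N}u^\top Mv$.

**Lemma 1.** *Let $(a_s)_{s\le N}$ and $(b_t)_{t\le N}$ be independent samples. Then*
$$\Big\|\sup_v\Big|\frac1N\sum_s|H_v(a_s)|-\mathbb E|H_v(a)|\Big|\Big\|_2\le\frac{4\|H\|_2}{\sqrt N},\qquad \mathbb E\|(H(a_s,b_t))\|_\square\le\|H\|_\square+\frac{8\|H\|_2}{\sqrt N}.$$

*Proof.* Let $\varepsilon_s$ be independent signs. Symmetrization costs a factor 2 in $L^2$. The contraction principle [9, Theorem 4.12] removes the 1-Lipschitz map $|\cdot|$ from the summands of a Rademacher supremum at the cost of another factor 2. What remains is
$$\sup_v\Big|\frac1N\sum_s\varepsilon_sH_v(a_s)\Big|=\mathbb E_b\Big|\frac1N\sum_s\varepsilon_sH(a_s,b)\Big|,$$
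whose $L^2$ norm is at most $\|H\|_2/\sqrt N$. For the second claim, apply the first to $a$. Then apply it to $b$, with $a$ distributed according to its empirical measure. ∎

**Lemma 2.** *Let $W\in\mathbb R^q$ have mean $\mu$ and $\mathbb EWW^\top\preceq I$. Let $x\ge1$ and $\theta\in(0,1)$. From $N\ge C_0\theta^{-4}(x+\sqrt{qx})$ independent copies, with $C_0$ absolute, one can estimate $\|\mu\|$ within $\theta$ with probability at least $1-e^{-x}$. The time is $e^{O(x)}Nq$.*

*Proof.* Put $B=128\lceil x\rceil$ and $k=\lfloor N/(2B)\rfloor$. Form the means $a_1,\dots,a_B,b_1,\dots,b_B$ of disjoint blocks of size $k$. Let
$$H(a,b)=\langle a,b\rangle-\|\mu\|^2=\langle a-\mu,\mu\rangle+\langle\mu,b-\mu\rangle+\langle a-\mu,b-\mu\rangle.$$
The block means have covariance at most $I/k$. Hence $\|H\|_\square\le3/\sqrt k$ by (3), and $\|H\|_2\le\sqrt{2/k}+\sqrt q/k$. Lemma 1 gives
$$\mathbb E\|(H(a_s,b_t))\|_\square=O\big(\sqrt{x/N}+\sqrt{qx}/N\big)\le\theta^2/8.$$
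The event $\mathcal G$ that this norm is at most $\theta^2/4$ thus has probability at least $1/2$.

For a product measure with $M$ factors, the Hamming distance to an event satisfies $\mathbb P(\mathcal G)\,\mathbb P(d_H(\cdot,\mathcal G)\ge t)\le e^{-t^2/(2M)}$ [14]. So, except with probability $2e^{-B/64}\le e^{-x}$, changing at most $B/4$ blocks puts the sample in $\mathcal G$. Let $P_0,Q_0\subset[B]$ index the unchanged blocks. Every submatrix of $(\langle a_s,b_t\rangle)$ inside $P_0\times Q_0$ with at least $B/2$ rows and $B/2$ columns has average within $\theta^2$ of $\|\mu\|^2$. Define
$$\hat r=\max_{|P|,|Q|\ge3B/4}\ \ \min_{\substack{P'\subset P,\ Q'\subset Q\\|P'|,|Q'|\ge B/2}}\ \frac1{|P'||Q'|}\sum_{s\in P',t\in Q'}\langle a_s,b_t\rangle.$$
Taking $(P,Q)=(P_0,Q_0)$ shows $\hat r\ge\|\mu\|^2-\theta^2$. Taking $(P',Q')=(P\cap P_0,Q\cap Q_0)$ shows $\hat r\le\|\mu\|^2+\theta^2$. Return $\sqrt{\max(\hat r,0)}$. ∎

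The next lemma pools all the points. The length of its list does not depend on $n$, $p$ or $q$.

**Lemma 3.** *Assume (A1)–(A3) and let $\gamma\in(0,1)$. There is $C_1=(2\Lambda/\gamma)^{c(\kappa)}$ such that the following holds if $n\ge C_1$, $\nu\le1/C_1$ and $N\ge C_1(1+q/n)$. From $2N$ rows one can compute, in time $e^{C_1}\operatorname{poly}(n,N,q)$, a list of at most $e^{C_1}$ vectors. With probability at least $1/2$, the list contains for every $i$ a vector $\beta$ with $\mathbb E|X_i-\langle\beta,\phi_{-i}\rangle|\le\gamma$.*

*Proof.* **Moments.** Put $G=\mathbb E[\phi\mid\xi]$, $\zeta=\phi-G$, $\Sigma=\mathbb E\phi\phi^\top$ and $\Gamma=\mathbb EGG^\top$. By (A2) and the triangle inequality, $\Sigma\preceq I$. By conditional independence, $\Sigma-\Gamma=\mathbb E\zeta\zeta^\top$ is block diagonal and at most $I/n$. By (A3) and convexity, $\mathbb E\|G\|^{2+1/\kappa}\le\kappa$. Therefore
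$$\|\Gamma\|_F^2\le\operatorname{tr}\Gamma\le\kappa,\qquad\|\Sigma\|_F\le\sqrt\kappa+\sqrt{q/n}.$$
For an independent copy $\phi'$ we have $\|\langle\phi,\phi'\rangle\|_2=\|\Sigma\|_F$. Set
$$\chi=n^{-1/2}+(\sqrt\kappa+\sqrt{q/n})/\sqrt N.$$
Parameters $\lambda,\varrho,r$ are chosen at the end. Put $\bar G=G\mathbf 1\{\|G\|\le\varrho\}$ and $\Gamma_0=\mathbb E\phi\bar G^\top$. Then $\|\Gamma_0-\Gamma\|\le\kappa\varrho^{-1/\kappa}$.

**A good event.** Call the two halves of the sample $(\phi_s)$ and $(\phi'_t)$. Define
$$M_{st}=\langle\phi_s,\phi'_t\rangle,\quad M^0_{st}=\langle G_s,G'_t\rangle,\quad\beta(u)=\frac1N\sum_su_s\phi_s,\quad\hat\Gamma_0=\frac1N\sum_s\phi_s\bar G_s^\top.$$
Let $u$ range over $[-1,1]^N$, and let $\mathbb E_\phi$ integrate over a fresh row. With probability at least $1/2$, all of the following hold:

1. $\|M-M^0\|_\square\le80\chi$.
2. $\sup_u\big|\mathbb E_\phi|\langle\beta(u),\phi\rangle|-N^{-2}\|M^\top u\|_{\ell_1}\big|\le40\chi$.
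3. $\max_i\sup_u\mathbb E_\phi|\langle\beta(u),\phi-\phi_{-i}\rangle|\le40\chi$.
4. $\|\Sigma^{1/2}(\hat\Gamma_0-\Gamma_0)\|_F\le10\varrho\chi$.
5. $N^{-2}\|M^0\|_F^2\le10\kappa$.

By Markov's inequality, it suffices to bound each mean by one tenth of the stated value.

For item 1, use Lemma 1 with $H=\langle\zeta,\phi'\rangle+\langle G,\zeta'\rangle$. By (3), $\|H\|_\square\le2/\sqrt n$. Also $\|H\|_2\le\|\Sigma\|_F$, since $H$ is $\langle\phi,\phi'\rangle$ minus its conditional mean.

Item 2 is the first part of Lemma 1, with $a=\phi'$ and $b$ uniform on the $\phi_s$.

For item 3, the kernel $H_i=\langle\psi_i,\psi_i'\rangle/n$ has $\|H_i\|_\square\le1/n$ and $\|H_i\|_2\le\sqrt q/n$. Bound the largest of the $n$ deviations in Lemma 1 by their Euclidean norm. The mean is then at most $1/n+4\sqrt{q/(nN)}\le4\chi$.

In item 4 the mean square is at most $\varrho^2\|\Sigma\|_F^2/N$. In item 5 the mean is $\|\Gamma\|_F^2$.

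From now on we work on this event, and we assume $80\chi\le r$.

**Each point has a predictor.** Put $c_{ij}=a_j^\top A^+a_i$. Then $X_i=\frac1n\sum_jc_{ij}X_j$ and $\frac1n\sum_jc_{ij}^2\le\Lambda$. The vector $\beta_i^*=n^{-1/2}(c_{ij}\alpha_j)_j$ has norm at most $b=\kappa\sqrt\Lambda$. Jensen's inequality and (A2) give
$$\|X_j-\langle\alpha_j,g_j(U_j)\rangle\|_2\le\nu. \tag{5}$$
Hence $\|X_i-\langle\beta_i^*,\phi\rangle\|_2\le\sqrt\Lambda\,\nu+b/\sqrt n$.

Let $w_i=(\Gamma+\lambda I)^{-1}\beta_i^*$, so that $\|w_i\|\le b/\lambda$ and $\Gamma w_i-\beta_i^*=-\lambda w_i$. Since $\Sigma\preceq\Gamma+I/n$, we have $\|\lambda\Sigma^{1/2}w_i\|\le b\sqrt{\lambda+1/n}$.

Put $A_0=b\varrho/\lambda$ and $u^i_s=\langle\bar G_s,w_i\rangle/A_0\in[-1,1]$. Then $A_0\beta(u^i)=\hat\Gamma_0w_i$, and item 4 yields
$$\|X_i-A_0\langle\beta(u^i),\phi\rangle\|_2\le\sqrt\Lambda\,\nu+\frac b{\sqrt n}+b\sqrt{\lambda+\frac1n}+\frac b\lambda\big(\kappa\varrho^{-1/\kappa}+10\varrho\chi\big). \tag{6}$$

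**The list.** Alon & Naor [1] give a deterministic polynomial-time algorithm which, for a matrix $M'$, finds sign vectors with $N^{-2}u^\top M'v\ge c_0\|M'\|_\square$. Here $c_0>0$ is absolute.

Start from $P=0$ and apply it to $M-P$. If the value found is at least $2r$, add $ruv^\top$ to $P$ and repeat. By item 1, each update has $N^{-2}u^\top(M^0-P)v\ge r$, so it lowers $N^{-2}\|M^0-P\|_F^2$ by at least $r^2$. By item 5 there are at most $R=\lceil10\kappa/r^2\rceil$ updates. (Off the good event we stop after $R$ updates.) At termination,
$$P=r\sum_ku_kv_k^\top,\qquad\|M-P\|_\square\le2r/c_0.$$

Cover the range of the map $u\mapsto(\langle u_k,u\rangle/N)_k$ by at most $(2R)^R$ cubes of side $1/R$. For each cube, use linear programming to find some $\tilde u\in[-1,1]^N$ mapped into it, if there is one. Put $A_0\beta(\tilde u)$ in the list.

If $\tilde u$ represents the cube of $u^i$, then $N^{-2}\|M^\top(u^i-\tilde u)\|_{\ell_1}\le r+4r/c_0$. Applying item 2 to $(u^i-\tilde u)/2$ and item 3 to $\tilde u$ gives
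$$A_0\,\mathbb E_\phi|\langle\beta(u^i),\phi\rangle-\langle\beta(\tilde u),\phi_{-i}\rangle|\le A_0(r+4r/c_0+120\chi). \tag{7}$$

Choose $\lambda$, then $1/\varrho$, then $r$, and finally $1/C_1$ as sufficiently high powers of $\gamma/(2\Lambda)$, with exponents depending only on $\kappa$. Then $80\chi\le r$, and the right sides of (6) and (7) sum to at most $\gamma$. ∎

The last lemma is a quantitative form of the fact that a continuous injection of an interval is monotone.

**Lemma 4.** *Let $U,V$ be uniform on $[0,1]$, with any joint law. Let $0<\delta\le1/10$, $\mathcal J=[\delta,1-\delta]$, $L\ge1$ and $0<h\le\delta/(10L^3)$. Suppose $\mathbb P((U,V)\in\mathcal A)\ge1-h$ for a set $\mathcal A\subset[0,1]^2$ in which any two points satisfy*
$$|v-v'|\le L(|u-u'|+h)\ \text{ if }u,u'\in\mathcal J,\qquad|u-u'|\le L(|v-v'|+h)\ \text{ if }v,v'\in\mathcal J.$$
*Then $\mathbb E|V-U|\le14\delta$ or $\mathbb E|V-(1-U)|\le14\delta$.*

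*Proof.* Every subinterval of $[0,1]$ of length $2h$ contains the abscissa of a point of $\mathcal A$. So any two points of $\mathcal A$ with abscissae in $\mathcal J$ are joined by a chain in $\mathcal A$ whose abscissae move monotonically in steps of at most $4h$. Its ordinates move in steps of at most $5Lh$.

We claim that any three points of $\mathcal A$ with $u_1\le u_2\le u_3$ in $\mathcal J$ satisfy
$$\min(v_1,v_3)-4\delta\le v_2\le\max(v_1,v_3)+4\delta. \tag{8}$$
Suppose the upper bound fails, and put $w=v_2-2\delta\in[2\delta,1-2\delta]$. The chains from the first point to the second, and from the second to the third, each contain a point with ordinate within $5Lh$ of $w$. These two ordinates lie in $\mathcal J$, so the corresponding abscissae differ by at most $11L^2h$. The abscissae enclose $u_2$. Hence
$$2\delta=|v_2-w|\le L(11L^2h+h)+5Lh\le17L^3h,$$
a contradiction. The lower bound is symmetric.

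Take points $(u_-,v_-)$ and $(u_+,v_+)$ of $\mathcal A$ with $u_-\in[\delta,\delta+2h]$ and $u_+\in[1-\delta-2h,1-\delta]$. After reflecting $V$ if necessary, $v_-\le v_+$. The part $\mathcal A'$ of $\mathcal A$ over $[u_-,u_+]$ has probability at least $1-3\delta$.

For points of $\mathcal A'$ with $u\le u'$, (8) gives first $v'\ge v_--4\delta$, and then $v\le\max(v_-,v')+4\delta\le v'+8\delta$. Thus every $(u,v)\in\mathcal A'$ satisfies
$$u=\mathbb P(U\le u)\le3\delta+\mathbb P(V\le v+8\delta)\le v+11\delta.$$
In the same way $1-u\le1-v+11\delta$. Therefore $\mathbb E|U-V|\le11\delta+3\delta$. ∎

*Proof (of Theorem 1).* Put $\delta=1/\lceil15/\epsilon\rceil$ and $L_0=\kappa\delta^{-\kappa}$. Let $m$ be a sufficiently high integer power of $1/\delta$, with exponent depending only on $\kappa$. Put $\theta=m^{-12}$ and $\gamma=(\theta/(5\kappa m))^2$. We may assume $\nu\le m^{-3}$. The threshold grid consists of the multiples of $\sqrt\gamma$ in $[-2\sqrt m,2\sqrt m]$.

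**Sample size.** Run Lemma 3 on $\lceil\log_2(2/\eta)\rceil$ disjoint blocks and merge the lists. With probability at least $1-\eta/2$, one run succeeds.

Each point then has at most $e^{C'}\log(2/\eta)$ candidates, with $C'$ polynomial in $2\Lambda/\epsilon$. The vectors $\mathbf 1\{T=k\}\psi_i$ and $(\mathbf 1\{T=k\}-\mathbf 1\{T=l\})\psi_i$ have second moment matrices at most $I$. Apply Lemma 2 with accuracy $\theta/m$ and $x=O(C'+\log(mn/\eta))$, and apply Hoeffding's inequality to $\hat p_k$. With probability at least $1-\eta/2$, all estimates in Step 2 are accurate to $\theta$. These steps need at most $Cp^*$ rows and have the stated running time.

Condition on both events, fix $i$, and drop the index $i$.

**The ideal candidate.** Let $T^*=\lceil mU\rceil$ and $\mu_k^*=\mu_k(T^*)$. This vector is the average of $g$ over the $k$-th cell of $[0,1]$. By (A3),
$$\|\mu^*_k-\mu^*_l\|\le L_0|k-l|/m\qquad\text{for }\delta m<k,l\le(1-\delta)m.$$
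By (A1), the means of $X$ on cells $k$ and $l$ differ by at least $|k-l|/(\kappa m)$. With (5) this gives
$$|k-l|/m\le\kappa^2\|\mu_k^*-\mu_l^*\|+2\kappa\sqrt m\,\nu\qquad\text{for all }k,l.$$

Next, $\mathcal E(T^*)=\mathbb E\|g(U)\|^2-\omega$, where $\omega=\mathbb E\|g(U)-\mu^*_{T^*}\|^2$. Put $\delta'=m^{-1/(2\kappa)}$. Use the Lipschitz bound on the cells inside $[\delta',1-\delta']$, and Hölder's inequality on the others. This gives
$$\omega\le\kappa^2/m+\kappa(4\delta')^{1/(2\kappa+1)}. \tag{9}$$

**A candidate near the ideal one.** By Chebyshev's inequality, $|F^{-1}(k/m)|\le\sqrt m$ for $1\le k<m$. Round these quantiles to the grid, and use the vector $\beta$ from Lemma 3. The resulting candidate $T^\circ$ equals $T^*$ unless the prediction error exceeds $\sqrt\gamma$ or $X$ is within $2\sqrt\gamma$ of a quantile. Hence
$$\mathbb P(T^\circ\ne T^*)\le\sqrt\gamma+4\kappa m\sqrt\gamma\le\theta.$$
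For any $T,T'$, (3) gives
$$\|\mu_k(T)\|\le m,\qquad\|\mu_k(T)-\mu_k(T')\|\le m\sqrt{\mathbb P(T\ne T')}. \tag{10}$$
So $T^\circ$ is admissible, and its estimated value of $\mathcal E$ is $\mathcal E(T^*)+O(m^{-3})$.

**The selected candidate.** Let $T$ be the choice of Step 2. Each of its probabilities is within $3\theta$ of $1/m$. Using independent randomness, modify $T$ on an event of probability at most $2m\theta$ to obtain $\tilde T$ exactly uniform on $[m]$.

By (10), $\tilde\mu_k=\mu_k(\tilde T)$ is within $m^{-4}$ of $\mu_k(T)$. Therefore the last two lines of (4) hold with $\|\tilde\mu_k-\tilde\mu_l\|$ in place of $\hat r_{kl}$ and slack $2/m$ in place of $1/m$. Since $T$ was a maximizer, $\mathcal E(\tilde T)\ge\mathcal E(T^*)-1/m$.

On a fresh row, $\tilde T$ does not involve $Y_i$. Conditional independence thus gives $\tilde\mu_k=\mathbb E[g(U)\mid\tilde T=k]$. By Pythagoras,
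$$\mathbb E\|g(U)-\tilde\mu_{\tilde T}\|^2=\mathbb E\|g(U)\|^2-\mathcal E(\tilde T)\le\omega+1/m=:\gamma_0^3.$$

Let $V$ be uniform on cell $\tilde T$, so that $V$ is uniform on $[0,1]$. Let $\mathcal A$ be the set of $(u,v)$ with $mv\notin\mathbb Z$ and
$$\|g(u)-\tilde\mu_{\lceil mv\rceil}\|\le\gamma_0,\qquad|\langle\alpha,g(u)\rangle-F^{-1}(u)|\le\gamma_0.$$
By Markov's inequality and (5), $\mathbb P((U,V)\in\mathcal A)\ge1-2\gamma_0$. Take two points of $\mathcal A$. If $u,u'\in\mathcal J$, then
$$|v-v'|\le\kappa^2\big(L_0|u-u'|+2\gamma_0\big)+3/m.$$
If $v,v'\in\mathcal J$, then
$$|u-u'|\le\kappa^2\|g(u)-g(u')\|+2\kappa\gamma_0\le\kappa^2\big(L_0(|v-v'|+1/m)+2/m+2\gamma_0\big)+2\kappa\gamma_0.$$
Since $1/m\le\gamma_0$, these imply the inequalities of Lemma 4 with $L=\kappa^2L_0$ and $h=7\gamma_0$. By (9), our choice of $m$ ensures $h\le\delta/(10L^3)$.

Finally, $\mathbb E|T/m-V|\le1/m+2m\theta\le\delta$. The total error is at most $15\delta\le\epsilon$. ∎

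## B Proof of Theorem 2

Here constants depend only on $\kappa$ and $d$. Let $W=\xi-\xi'$, with $\xi'$ an independent copy of $\xi$, and put $s_i=\operatorname{sgn}\langle a_i,W\rangle$. Let $\pi(\mathcal I)$ be the least probability of a sign pattern of $(s_i)_{i\in\mathcal I}$. Call $\mathcal I$ *separated* if its vectors can be ordered so that each is farther than $\Delta/2$ from the span of the earlier ones.

**Lemma 5.** *There is $\tau=c\Delta^{d(d+1)}$ such that, for $|\mathcal I|\le d+1$:*

*(a) if $(a_i)_{i\in\mathcal I}$ is linearly dependent, then $\pi(\mathcal I)=0$;*

*(b) if $\mathcal I$ is separated, then $\pi(\mathcal I)>4\tau$;*

*(c) if $\pi(\{i,j\})>\tau$, then $\|a_i-a_j\|\ge\tau^{3/2}/(8\kappa)$.*

*Proof.* (a) If $\sum c_ia_i=0$ nontrivially, any pattern agreeing with the signs of the nonzero $c_i$ has probability zero.

(b) Work in the span of the vectors, of dimension $k=|\mathcal I|$. By (A4) and convolution, the projection of $W$ has density at least a positive constant on the centered ball of radius $1/\kappa$. The absolute determinant of the vectors lies in $[(\Delta/2)^d,1]$, so their least singular value is $\varsigma\ge c'\Delta^d$. For any signs $\varepsilon_i$, the set
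$$\{w:0<\varepsilon_i\langle a_i,w\rangle\le\varsigma/(\kappa\sqrt k)\text{ for all }i\in\mathcal I\}$$
lies in that ball and has volume at least $(\varsigma/(\kappa\sqrt k))^k$.

(c) By (A1) and Chebyshev's inequality, $\mathbb P(s_i\ne s_j)\le2\kappa t+2\|a_i-a_j\|^2/t^2$ for every $t>0$. Take $t=\tau/(4\kappa)$. ∎

*Proof (of Theorem 2).* Apply Theorem 1 with failure probability $\eta/2$ and $\sqrt\epsilon=\tau/(12(d+1))$. Up to a fixed reversal, the sign recorded for point $i$ in Step 3 equals $s_i$ unless one of the two prediction errors exceeds $\sqrt\epsilon$ or $|U_i-U_i'|\le2\sqrt\epsilon$. This exception has probability at most $6\sqrt\epsilon$.

Reversals do not change $\pi$. Hoeffding's inequality and a union bound therefore show that, with total probability at least $1-\eta$,
$$|\hat\pi(\mathcal I)-\pi(\mathcal I)|\le\tau\qquad\text{for all }|\mathcal I|\le d+1.$$
On this event dependent sets are flat and separated sets are not. In particular, the true labels are feasible in Step 4.

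Consider any feasible labeling. The representatives with label $k$ contain no separated set of size $d_k+1$. By greedy selection, they all lie within $\Delta/2$ of a subspace $\mathcal L'_k$ of dimension at most $d_k$. Any other point with label $k$ forms a flat pair with its representative, so it lies within $\Delta/2$ of that representative's line. It therefore lies within $\Delta$ of $\mathcal L'_k$. By stability, the output is the true partition.

By Lemma 5(c) and a packing bound in each $\mathcal L_k$, there are at most $K(2/\tau)^{O(1)}$ representatives. Trying all their labelings takes the stated time. ∎

## C Proof of Theorem 3

Fix $Q\ge1$ and put $\varsigma=\sqrt{1+\sigma^2}$. Draw independent uniform labels in $\{1,2\}$, and independent uniform shifts $\vartheta_{ij}\in[0,1)$ for $i\in[n]$, $j\in[Q]$. For every entry, draw an independent uniform index $J_i^{(t)}\in[Q]$ and set
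$$O_i^{(t)}=\big\{\Phi(Z_i^{(t)}/\varsigma)+\vartheta_{i,J_i^{(t)}}\big\},\qquad y_i^{(t)}=\big(J_i^{(t)}-1+O_i^{(t)}\big)/Q.$$
Here $\{\cdot\}$ denotes the fractional part. For fixed labels and shifts, $Y_i$ is uniform, and $f_i(Y_i)=Z_i$ almost surely for
$$f_i(y)=\varsigma\,\Phi^{-1}\big(\{Qy-\vartheta_{i,\lceil Qy\rceil}\}\big).$$

**Lemma 6.** *There is $c_1=c_1(\sigma,\nu)>0$ such that, for $Q=\lfloor c_1q\rfloor\ge1$, every $f_i$ has truncation error at most $\nu$.*

*Proof.* Clip $f_i$ at a level $b=b(\sigma,\nu)$ that changes it by at most $\nu/2$ in $L^2$. The clipped function $\bar f$ has total variation at most $6bQ$ on the circle. Hence $\|\bar f(\cdot+h)-\bar f\|_2^2\le12b^2Qh$.

For $|k|\ge q/2$, the average of $|e^{2\pi\mathrm ikh}-1|^2$ over $h\in[0,2/q]$ is at least 1. By Parseval's identity, the omitted frequencies of $\bar f$ have energy at most $24b^2Q/q$. Take $c_1=\nu^2/(96b^2)$. ∎

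*Proof (of Theorem 3).* Take $Q$ as in Lemma 6. Both clusters have at least $n/4$ points with probability tending to one. It therefore suffices to bound the success probability under our prior by $0.05$ for large $n$.

The hypothesis says that $p$ is at most $3c$ times the largest of the three terms. If the middle term is the largest, then $q\ge\log n$. So for small $c$ one of the following cases holds.

**Case 1: $np\le Q/4$.** Form a bipartite graph joining row $t$ to the $n$ cells $(i,J_i^{(t)})$. The expected number of cycles is at most
$$\sum_{k\ge2}\frac{p^k(nQ)^kQ^{-2k}}{2k}\le\frac1{48}.$$
Condition on the labels and on a graph without cycles. Every nonempty set of rows contains a row $t$ sharing at most one cell with the other rows of the set. To find one, root a component of the corresponding subforest at a row and take a deepest row.

The entries $O_i^{(t)}$ in the unshared cells have private shifts. They are therefore uniform and independent of each other and of all other entries in these rows. The entry in the shared cell, if any, is uniform and independent of the other rows. This is because $\Phi(Z_i^{(t)}/\varsigma)$ is uniform and independent of those rows and of the shifts.

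Removing row $t$ and repeating shows that all the $O_i^{(t)}$ are independent and uniform, whatever the labels. The success probability is thus at most $1/48+2^{1-n}$.

In the remaining cases we reveal $\Xi$ to the estimator. The pairs $(z(i),\boldsymbol y_i)$ are then independent. If the Bayes error for one label is at least $\beta$, the partition is found with probability at most $2(1-\beta)^n$.

**Case 2: $p\le Q/2$ and $p^2\le(Q/2)\log n$.** The indices $J_i^{(1)},\dots,J_i^{(p)}$ are distinct with probability
$$\prod_{t<p}(1-t/Q)\ge e^{-p^2/Q}\ge n^{-1/2}.$$
On this event the entries $O_i^{(t)}$ are independent and uniform under both labels. So $\beta\ge n^{-1/2}/2$, and the success probability tends to zero.

**Case 3: $p\le3c\log n$.** With probability at least $0.99$, the two columns of $\Xi$ are within distance $\sqrt{200p}$. The vector $\boldsymbol y_i$ is obtained from $(Z_i^{(t)})_t$ by a randomization independent of the label. The error of the optimal test between two Gaussian means then gives
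$$\beta\ge\Phi(-\sqrt{50p}/\sigma)\ge n^{-1/2}$$
for small $c$ and large $n$. The success probability is at most $0.01+o(1)$. ∎
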